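\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\oR}{{\mathbb R}}
\newcommand{\oC}{{\mathbb C}}
\newcommand{\oE}{{\mathbb E}}
\newcommand{\SSS}{{\mathcal S}}
\newcommand{\BB}{{\mathcal B}}
\newcommand{\KK}{{\mathcal K}}
\newcommand{\RR}{{\mathcal R}}
\newcommand{\II}{{\mathcal I}}
\newcommand{\YY}{{\mathcal Y}}
\newcommand{\gd}{{\rm gd}}
\newcommand{\ed}{{\rm ed}}
\newcommand{\tw}{{\rm tw}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cyc}{\operatorname{cyc}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{The Gram dimension of a graph is linear in the Colin de Verdi\`ere type parameter $\nu^=$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The Gram dimension $\gd(G)$ is the rank needed, in the worst case, for a positive semidefinite completion of a partial matrix with pattern $G$. Laurent and Varvitsiotis showed that it is at least van der Holst's spectral parameter $\nu^=(G)$, and that the two agree up to the value four. We prove that $\gd(G)\le C\,\nu^=(G)$ for every graph $G$, where $C$ is an absolute constant. Thus, up to a constant factor, the only obstructions to low rank completion are partial matrices with a unique completion, certified by a single stress matrix. It follows that the Gram dimension, the realizable dimension of Belk and Connelly, and the largest dimension of a super stable bar framework all have the same order of magnitude. The proof combines a rank reduction theorem for general semidefinite programs, in which the number of constraints is replaced by their density on faces, with a decomposition theorem for graphs.
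\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be a graph. Suppose that we know the lengths of some vectors $p_i$ ($i\in V$) and the inner products $p_i^Tp_j$ along the edges $ij\in E$. In which dimension can we be sure to find vectors with the same data? In matrix terms, we ask for a positive semidefinite (psd) completion of low rank. The question arises in distance geometry and in sparse semidefinite programming, and Laurent and Varvitsiotis \cite{LV1} introduced the following parameter to study it.

\begin{definition}
The Gram dimension $\gd(G)$ is the least $k$ such that every psd matrix indexed by $V$ agrees, on the diagonal and on the edges of $G$, with a psd matrix of rank at most $k$.
\end{definition}

A rank constraint is not convex, and it is NP-hard to decide whether given data have a completion of rank at most $k$, for each fixed $k\ge2$ \cite{ELV}. There is, however, one convex reason why a high rank may be needed. Let $M$ be a psd matrix that vanishes on the non-edges of $G$ and has the strong Arnold property. Then a psd matrix with range $\ker M$ is the only psd completion of its own data. The largest corank of such a matrix $M$ is the parameter $\nu^=(G)$ of van der Holst \cite{H03}, so $\nu^=(G)\le\gd(G)$.

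The forbidden minor theorems of \cite{LV1,H03} show that equality holds when either parameter is at most four. Whether it always holds was raised in \cite{LV2}. As far as we know, the best general converse in the literature goes through tree-width: the bound $\gd(G)\le\tw(G)+1$ of \cite{LV1}, the planar examples of Colin de Verdi\`ere \cite{CdV} and the grid theorem of Chuzhoy and Tan \cite{CT} give $\gd(G)\le\nu^=(G)^{9+o(1)}$. This route cannot give an exponent below two, since cubic expanders on $n$ nodes have tree-width $\Omega(n)$ and Gram dimension $O(\sqrt n)$. We show that the right exponent is one, with no further loss.

\medskip\noindent{\bf Main Theorem.} {\em There is an absolute constant $C$ such that, for every graph $G$,
$$\nu^=(G)\ \le\ \gd(G)\ \le\ C\,\nu^=(G).$$}

In particular, a semidefinite program with aggregated sparsity pattern $G$ that attains its optimum has an optimal solution of rank $O(\nu^=(G))$, and for each $G$ this is best possible up to the constant.

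The theorem also applies to Euclidean realizations. Let $\ed(G)$ be the least $d$ such that $G$ is $d$-realizable in the sense of Belk and Connelly \cite{BC}, and let $\nabla G$ be the suspension of $G$. The paper \cite{LV1} ends by asking whether $\ed(\nabla G)\le\ed(G)+1$. We obtain this inequality up to the factor $C$. Our constant is very large, and we do not settle the exact form of either question.

The main ingredient is not specific to graphs. A feasible semidefinite program with $N$ equations has a solution of rank $O(\sqrt N)$, see \cite{Bar}. We show that if at most $Du$ independent equations remain on each $u$-dimensional face, then there is a solution of rank $O(D)$, provided the size of the matrices is polynomial in $D$. The closest earlier work is that of Barvinok and Rudelson \cite{BR}. They change coordinates so that a chosen solution becomes the identity matrix, and give a spectral condition, in these coordinates, for a solution of rank one to exist. We use the same change of coordinates. Our condition is different, and we prove that some solution satisfies it.

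\subsubsection*{Contents of the paper.}
Section~\ref{sec:prel} collects basic facts, derives the Main Theorem from Theorems~\ref{thm:rank} and~\ref{thm:dec}, and treats Euclidean realizations. Theorem~\ref{thm:rank}, the rank reduction theorem, is proved in Section~\ref{sec:rank}. Theorem~\ref{thm:dec}, which cuts a graph into pieces of polynomial size, is proved in Section~\ref{sec:dec}. These two sections are independent. Section~\ref{sec:concl} contains some open problems.

\section{Preliminaries}\label{sec:prel}

\subsection{Basic definitions and properties}

We write $\SSS^r$ for the real symmetric $r\times r$ matrices, which we identify with quadratic forms, and $\SSS^r_+$ for the psd cone. We use the inner product $\la A,B\ra=\tr(A^*B)$, the associated norm $\|\cdot\|_F$, the operator norm $\|\cdot\|$, and the Euclidean norm $|\cdot|$ on vectors.

Let $L\subseteq\SSS^r$ be a linear space containing a positive definite matrix. Let $\pi_L$ be the orthogonal projection onto $L$, and put $\KK(L)=\pi_L(\SSS^r_+)$. The map $\pi_L$ is proper on $\SSS^r_+$. Hence $\KK(L)$ is closed, and so is the image of the psd matrices of rank at most $k$. Let $\gd(L)$ be the least $k$ for which this image is all of $\KK(L)$. For a subspace $U\subseteq\oR^r$, let $L|_U$ be the space of restrictions to $U$ of the forms in $L$.

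\begin{definition}
A face of $L$ is the kernel of a psd matrix in $L$; in particular $\oR^r$ is a face. A face $U$ is regular if $L|_U$ contains every quadratic form on $U$. We let $\nu(L)$ be the largest dimension of a regular face.
\end{definition}

These notions do not depend on the choice of coordinates. For a graph $G$, let $L(G)$ be spanned by the forms $x_i^2$ ($i\in V$) and $x_ix_j$ ($ij\in E$). Then $\gd(G)=\gd(L(G))$. The strong Arnold property of a psd matrix $M\in L(G)$ says that no nonzero symmetric matrix with range in $\ker M$ is orthogonal to $L(G)$, that is, that $\ker M$ is regular. Hence $\nu^=(G)=\nu(L(G))\ge1$. The parameter $\nu^=$ is minor monotone \cite{H03}. Moreover,
\begin{equation}\label{eq:delete}
\nu^=(G)\le\nu^=(G-v)+1\qquad(v\in V),
\end{equation}
since deleting row and column $v$ of a psd matrix $M$ replaces its kernel by $\{x\in\ker M:x_v=0\}$, and this preserves regularity.

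A graph {\em has a $k$-block} if it has $k$ nodes no two of which can be separated by deleting fewer than $k$ other nodes. Let $\BB_k$ be the class of graphs none of whose minors has a $k$-block. By Mader \cite{Mader}, a graph of average degree at least $4k$ has a $k$-connected subgraph. By Wei{\ss}auer \cite[Theorem 4]{W}, a graph of tree-width at least $2k^2-2$ has a minor with a $k$-block. Thus
\begin{equation}\label{eq:sparse}
|E(G)|<2k\,|V(G)|\quad\text{and}\quad\tw(G)<2k^2\qquad\text{for } G\in\BB_k.
\end{equation}
The next proof chooses orthogonal vectors one at a time, as in the work of Lov\'asz, Saks and Schrijver \cite{LSS}.

\begin{lemma}\label{lem:block}
Every graph $G$ belongs to $\BB_k$ for $k=3\nu^=(G)+3$.
\end{lemma}

\begin{proof}
By minor monotonicity it suffices to show that $\nu^=(G)\ge m$ if $G$ has nodes $s_1,\dots,s_m$ no two of which are separated by fewer than $3m$ other nodes. Let $H=G-\{s_1,\dots,s_m\}$ and let $N_i$ be the set of neighbors of $s_i$ in $H$. Write $i\not\sim l$ if $s_i,s_l$ are distinct and nonadjacent. In that case $H$ has $2m$ disjoint $N_i$--$N_l$ paths, by Menger's theorem. A generic positive definite $Q\in L(H)$ therefore satisfies ${\rm rank}\,Q^{-1}[N_i,N_l]\ge2m$ whenever $i\not\sim l$. Indeed, for each pair this holds for a suitable $Q$ whose off-diagonal entries are supported on these paths.

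Choose vectors $b_1,\dots,b_m$ successively, with $b_i$ generic among the vectors supported on $N_i$ that satisfy $b_l^TQ^{-1}b_i=0$ for all $l<i$ with $l\not\sim i$. These are fewer than $m$ conditions. So, for $h\not\sim i$, the subvector $(Q^{-1}b_i)[N_h]$ is generic in a space of dimension greater than $m$. Consequently, for each $h$, the vectors $(Q^{-1}b_i)[N_h]$ with $i<h$ and $i\not\sim h$ are linearly independent.

Let $B$ have columns $b_i$. The matrix
$\left(\begin{smallmatrix}Q&B\\B^T&B^TQ^{-1}B\end{smallmatrix}\right)$
is psd, lies in $L(G)$, and has kernel $U=\{(-Q^{-1}By,y):y\in\oR^m\}$. The space $L(G)|_U$ contains $y_h^2$, the products $y_hy_i$ with $s_hs_i\in E$, and the forms $y_h(Q^{-1}By)_v$ with $v\in N_h$. By downward induction on $h$, the linear independence above shows that it contains every $y_hy_i$. So $U$ is regular.
\qed\end{proof}

We say that $L\subseteq\SSS^r$ {\em has a diagonal} if it contains the squares of $r$ independent linear forms. This holds for $L(G)$, and it passes from $L$ to every $L|_U$.

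\begin{lemma}\label{lem:density}
If $U$ is a face of $L$, then $\nu(L|_U)\le\nu(L)$. If moreover $L$ has a diagonal, then $\dim L|_U\le(6\nu(L)+7)\dim U$.
\end{lemma}

\begin{proof}
Suppose that spaces $L_\epsilon$ are obtained from $L$ by changes of coordinates, and that each element of a space $L_0$ is a limit of elements of $L_\epsilon$ as $\epsilon\to0$. We claim that $\nu(L)\ge\nu(L_0)$. Let $M\in L_0$ be psd with regular kernel $U_0$. Take Schur complements with respect to a fixed complement of $U_0$. This defines a map from a neighborhood of $M$ in $L_0$ to the forms on $U_0$. It vanishes at $M$, and its derivative there is restriction to $U_0$, which is onto. By the implicit function theorem the zero persists when a basis of $L_0$ is replaced by nearby elements of $L_\epsilon$. This gives a psd matrix in $L_\epsilon$ whose kernel has dimension $\dim U_0$ and is close to $U_0$, hence regular. The claim follows.

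Now let $U=\ker M$ with $M\in L$ psd, and take coordinates $(x,y)$ with $U=\{y=0\}$. Under the substitution $y\mapsto\epsilon y$ we may take $L_0=L|_U+\oR M$. As $M$ is a positive definite form in $y$, we get $\nu(L)\ge\nu(L_0)\ge\nu(L|_U)$.

For the second assertion we may therefore assume that $U=\oR^r$ and that all $x_i^2$ lie in $L$. Substitute $x_i\mapsto\epsilon^{3^i}x_i$, so that distinct quadratic monomials receive distinct powers of $\epsilon$. By Gaussian elimination, the leading monomials of the elements of $L$ are $\dim L$ in number. They include all $x_i^2$, so they span $L(G_0)$ for a graph $G_0$ with $\dim L-r$ edges. The claim gives $\nu^=(G_0)\le\nu(L)$. Now apply Lemma~\ref{lem:block} and (\ref{eq:sparse}) to $G_0$.
\qed\end{proof}

\begin{lemma}\label{lem:local}
Let $H$ be a graph, $L=L(H)$, $Z\subseteq V(H)$ and $a\in\KK(L)$. There are psd matrices $X_1,X_2$ and a subspace $U$ containing the range of $X_1$ such that
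$$\pi_L(X_1+X_2)=a,\quad X_2[Z]=0,\quad \nu(L|_U)\le\nu^=(H),\quad\dim U\le|Z|.$$
\end{lemma}

\begin{proof}
All conditions but the last can be met with $U=\oR^{V(H)}$ and $X_2=0$. If $\dim U>|Z|$, take a nonzero $x\in U$ that vanishes on $Z$. Let $t\ge0$ be maximal such that $\pi_L(X_1-txx^T)=\pi_L(X_1')$ for some psd $X_1'$ with range in $U$. Then $X_1'$ defines a boundary point of $\KK(L|_U)$. A supporting hyperplane at this point is a nonzero psd form in $L|_U$, and its kernel $U'$ contains the range of $X_1'$. Replace $(X_1,X_2,U)$ by $(X_1',X_2+txx^T,U')$, use Lemma~\ref{lem:density}, and repeat.
\qed\end{proof}

\subsection{Proof of the Main Theorem}

The following two results form the technical part of the paper.

\begin{theorem}\label{thm:rank}
For every integer $q\ge1$ there is a constant $C_q$ with the following property. Let $D\ge1$ be an integer, let $r\le D^q$, and let $L\subseteq\SSS^r$ contain a positive definite matrix. If $\dim L|_U\le D\dim U$ for every face $U$ of $L$, then $\gd(L)\le C_qD$.
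\end{theorem}

\begin{theorem}\label{thm:dec}
For $k\ge2$, every graph in $\BB_k$ has a tree-decomposition in which each bag has $O(k^{23})$ nodes and adjacent bags share fewer than $12k$ nodes.
\end{theorem}

\begin{proof}[of the Main Theorem]
The lower bound is proved in \cite{LV1}. Put $k=3\nu^=(G)+3$. By Lemma~\ref{lem:block}, $G$ has a tree-decomposition as in Theorem~\ref{thm:dec}; choose a root. Take an integer $D=O(k)$ such that $D\ge78k+7$ and all bags have at most $D^{23}$ nodes, and put $\ell=\lceil C_{23}D\rceil$.

For a tree node $t$, let $Z_t$ be its bag and let $W_t$ be the intersection of $Z_t$ with the bag of the parent (empty at the root). Let $H_t$ be the subgraph of $G$ induced by the bags at and below $t$, with $W_t$ made into a clique. By (\ref{eq:delete}), $\nu^=(H_t)\le13k$. We show that $\gd(H_t)\le\ell$, by induction from the leaves. At the root this is the theorem.

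Given $a\in\KK(L(H_t))$, apply Lemma~\ref{lem:local} with $Z=Z_t$. By Lemma~\ref{lem:density}, Theorem~\ref{thm:rank} applies to $L(H_t)|_U$, so we may assume that $X_1$ has rank at most $\ell$. The completion $X=X_1+X_2$ of $a$ then has rank at most $\ell$ on $Z_t$. Represent $X[Z_t]$ by vectors in $\oR^\ell$. For each child $s$ of $t$, the induction hypothesis gives vectors in $\oR^\ell$ that reproduce $X$ on the diagonal and on the edges of $H_s$. As $W_s$ is a clique of $H_s$, an orthogonal transformation makes them coincide on $W_s$ with the vectors already chosen. Each edge of $H_t$ lies inside $Z_t$ or in some $H_s$, so together these vectors represent $a$.
\qed\end{proof}

\subsection{Consequences for Euclidean graph realizations}

Recall that $\ed(G)$ is the least $d$ such that all edge lengths realizable in some Euclidean space are realizable in $\oR^d$. It is shown in \cite{LV1} that $\ed(G)+1\le\ed(\nabla G)=\gd(G)$. Oba and Tanigawa \cite{OT} proved that, for connected $G$, the largest dimension of a super stable bar framework on $G$ is $\nu^=(G)-1$. Such a framework is universally rigid, whence $\nu^=(G)\le\ed(G)+1$ for all graphs. The Main Theorem closes this chain of inequalities.

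\begin{corollary}
For every graph $G$,
$$\nu^=(G)\ \le\ \ed(G)+1\ \le\ \ed(\nabla G)\ \le\ C\,\nu^=(G).$$
In particular, a connected graph $G$ has a super stable bar framework of dimension at least $(\ed(G)+1)/C-1$.
\end{corollary}

\section{Bounding the rank}\label{sec:rank}

In this section we prove Theorem~\ref{thm:rank}. We first describe the approach. After a change of coordinates, we have to solve equations $\la A_\alpha,PP^*\ra=\tr A_\alpha$ for a matrix $P$ with $O(D)$ columns. A suitably scaled Gaussian matrix solves them on average. We grow three Gaussian matrices by Brownian increments, and couple the increments so that the fluctuations of the three matrices cancel. This requires an order of growth in which no direction carries more than $O(D)$ equations at any time. Section~\ref{sec:schedule} defines such an order. Section~\ref{sec:select} uses the hypothesis on faces to find coordinates in which it succeeds. Section~\ref{sec:wishart} proves the random matrix estimate needed for the coupling, which is carried out in Section~\ref{sec:couple}.

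Put $N=\dim L\le r^2$, $\kappa=14D$ and $j=\lceil60c_q\kappa\rceil$, where $c_q\ge1$ is the constant of Lemma~\ref{lem:wishart} below. As $\gd(L)\le r\le D^q$, we may assume that $D$ is large in terms of $q$ and that $r>6j$. We will show that $\gd(L)\le6j$. Fix
$$\eta=r^{-20},\qquad T=2r^3,\qquad K=\eta^{-3},\qquad\zeta=K^{-r-2}.$$

\subsection{Loads and schedules}\label{sec:schedule}

A {\em system} is a linear map $A:\oR^N\to\SSS^r$, $A(e)=\sum_\alpha e_\alpha A_\alpha$, with $\|A(e)\|_F\le|e|$. For positive definite $\Sigma,F\in\SSS^r$, define $J=J(\Sigma,F)\in\SSS^N$ and the {\em load} $R=R(\Sigma,F)\in\SSS^r_+$ by
$$e^TJe=\eta|e|^2+\|F^{1/2}A(e)\Sigma^{1/2}\|_F^2,\qquad
R=\sum_{\alpha,\beta}(J^{-1})_{\alpha\beta}\,F^{1/2}A_\alpha\Sigma A_\beta F^{1/2}.$$
If we write $B(e)=F^{1/2}A(J^{-1/2}e)\Sigma^{1/2}=\sum_\alpha e_\alpha B_\alpha$, then
\begin{equation}\label{eq:B}
\|B(e)\|_F\le|e|,\qquad R=\sum_\alpha B_\alpha B_\alpha^T,\qquad\tr R=\tr(I-\eta J^{-1}).
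\end{equation}
The sum defining $R$ is monotone in the psd order both in $J^{-1}$ and in $\Sigma$. Hence
\begin{equation}\label{eq:double}
\Sigma/2\preceq\Sigma'\preceq\Sigma\quad\Longrightarrow\quad R(\Sigma',F)\preceq2R(\Sigma,F).
\end{equation}
The following lemma is a form of operator scaling, cf.\ \cite{Gur}.

\begin{lemma}\label{lem:balance} {\bf (Balancing the load)}
For every system $A$, every $\Sigma\succ0$ and every $\lambda>0$, there is a unique $F\succ0$ with
$$R(\Sigma,F)=\lambda\,(I-F^{1/2}\Sigma^{-1}F^{1/2}).$$
It depends continuously on $(A,\Sigma)$, and it satisfies $F\preceq\Sigma$ and $R(\Sigma,F)\preceq\lambda I$.
\end{lemma}

\begin{proof}
Let $\Psi(F)=\log\det J(\Sigma,F)-\lambda\log\det F+\lambda\tr(\Sigma^{-1}F)$, and restrict it to a curve $s\mapsto F^{1/2}\exp(sH)F^{1/2}$ with $0\ne H\in\SSS^r$. The derivative at $s=0$ is $\la R-\lambda I+\lambda F^{1/2}\Sigma^{-1}F^{1/2},H\ra$, so the solutions are the critical points of $\Psi$. Along the curve, $J$ is a sum of psd matrices multiplied by exponentials in $s$. By the Cauchy--Binet formula, $\det J$ is a nonnegative combination of exponentials, so $\log\det J$ is convex. The second term of $\Psi$ is affine and the third is strictly convex. Any two positive definite matrices lie on such a curve, so there is at most one critical point. Since $J\succeq\eta I$, the sublevel sets of $\Psi$ are compact, locally uniformly in $(A,\Sigma)$. This gives existence and continuity. The two inequalities follow from the equation and $R\succeq0$.
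\qed\end{proof}

\begin{definition}
The schedule of a system is the sequence given by $\Sigma_0=I$ and $\Sigma_{n+1}=\Sigma_n-F_n/2$, where $F_n$ is obtained from Lemma~\ref{lem:balance} with $\Sigma=\Sigma_n$ and $\lambda=\kappa$. The system is good if $\Sigma_T\preceq\zeta I$.
\end{definition}

Note that $\Sigma_n/2\preceq\Sigma_{n+1}\preceq\Sigma_n$. By (\ref{eq:double}),
\begin{equation}\label{eq:load}
R(\Sigma,F_n)\preceq2\kappa I\qquad\text{whenever }\Sigma_{n+1}\preceq\Sigma\preceq\Sigma_n.
\end{equation}

\subsection{Choosing a good solution}\label{sec:select}

Let $a\in\KK(L)$ have a positive definite preimage, and let $\YY$ be the compact convex set $\{Y\succeq0:\pi_L(Y)=a\}$. Fix $\epsilon>0$ and a linear isometry $\Lambda:\oR^N\to L$. For $Y\in\YY$, define $\Theta\in\SSS^N_+$ by $e^T\Theta e=\|Y^{1/2}\Lambda(e)Y^{1/2}\|_F^2$, and put
$$A^Y(e)=Y^{1/2}\,\Lambda\big((\Theta+\epsilon I)^{-1/2}e\big)\,Y^{1/2}.$$
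This is a system, and it depends continuously on $Y$.

\begin{proposition}\label{prop:select}
There is a matrix $Y\in\YY$ for which $A^Y$ is good.
\end{proposition}

\begin{proof}
Suppose not. We find for each $Y$ a subspace on which $L$ is too dense, and then show that one of these subspaces is a face.

Fix $Y$ and consider the schedule of $A=A^Y$. Put $d_n=\tr\big(\Sigma_n(\Sigma_n+\zeta I)^{-1}\big)$. Then $r\ge d_0\ge\dots\ge d_T>1/2$, and $\Sigma_n$ has at most $2d_n$ eigenvalues that are at least $\zeta$. Define
$$w_n=K^{-d_n},\qquad\rho=\sum_{T/2\le n<T}w_n\Sigma_n,\qquad\theta_0=K^{-r-1}.$$
For $\theta\in[\theta_0,1]$, let $U_\theta$ be the span of the eigenvectors of $\rho$ with eigenvalue at least $\theta$, and let $\Pi_\theta$ be the orthogonal projection onto it. Let $\omega(\theta)\in[0,1]$ be the $(D\dim U_\theta+1)$-th largest singular value of the map $e\mapsto\Pi_\theta A(e)\Pi_\theta$, or zero if there is none.

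\smallskip\noindent{\em Step 1: $\omega$ is positive on an interval.}
By concavity, $\log\det(I+\Sigma_n/\zeta)$ decreases in step $n$ by at least $\frac12\tr((\Sigma_n+\zeta I)^{-1}F_n)$. It is nonnegative and starts at $O(r^2\log r)$. Hence some $n$ with $T/2\le n<T$ has $\tr((\Sigma_n+\zeta I)^{-1}F_n)\le1/4$. With $f=\Sigma_n^{-1/2}F_n\Sigma_n^{-1/2}\preceq I$, we obtain
\begin{equation}\label{eq:heavy}
\tr R(\Sigma_n,F_n)=\kappa\tr(I-f)\ge\kappa\tr\big((I-f)\Sigma_n(\Sigma_n+\zeta I)^{-1}\big)\ge\kappa(d_n-\tfrac14)\ge7Dd_n.
\end{equation}

Let $\theta\in[w_n\eta^2/2,\,w_n\eta^2]\subseteq[\theta_0,1]$, and let $m\ge T/2$ be the first index with $d_m\le d_n+1$. The terms of $\rho$ before $m$ have weights at most $w_n/K$. So $\rho\preceq\frac\theta2I+T\Sigma_m$. As $\theta/(2T)\ge\zeta$, it follows that
$$\dim U_\theta\le2d_m\le6d_n.$$
On the other hand, $w_n\Sigma_n\preceq\rho$ gives $\|\Sigma_n^{1/2}(I-\Pi_\theta)\|\le\eta$. Therefore $\Pi_\theta A(e)\Pi_\theta=0$ implies
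$$\|F_n^{1/2}A(e)\Sigma_n^{1/2}\|_F\le\|\Sigma_n^{1/2}A(e)\Sigma_n^{1/2}\|_F\le2\eta|e|.$$
Let $h$ be the rank of $e\mapsto\Pi_\theta A(e)\Pi_\theta$. Then $J(\Sigma_n,F_n)-\eta I$ has at most $h$ eigenvalues above $4\eta^2$, and (\ref{eq:B}) gives $\tr R(\Sigma_n,F_n)\le h+4N\eta$. By (\ref{eq:heavy}), $h>6Dd_n\ge D\dim U_\theta$. Thus $\omega(\theta)>0$.

\smallskip\noindent{\em Step 2: a continuous choice.}
Every $A(e)$ annihilates $\ker Y$. By the uniqueness in Lemma~\ref{lem:balance} and induction, both $\Sigma_n$ and $F_n$ act on $\ker Y$ as the scalar $2^{-n}$. So $\rho$ acts on it as a scalar that is at most $2^{1-T/2}<\theta_0$. Hence $U_\theta\perp\ker Y$, and $Y^{1/2}$ is injective on $U_\theta$. Let $Q_\theta$ be the orthogonal projection with kernel $Y^{1/2}U_\theta$, and define
$$M(Y)=\int_{\theta_0}^1\omega(\theta)\,Q_\theta\,d\theta\ \succeq0.$$
The integrand is bounded, and it is continuous in $Y$ wherever $\theta$ is not an eigenvalue of $\rho$. So $M$ is continuous on $\YY$. For fixed $Y$ the integrand is a step function, and the spaces $U_\theta$ are nested. By Step~1, $\ker M(Y)=Y^{1/2}U_\theta$ for some $\theta$ with $\omega(\theta)>0$. The image of $A^Y$ is $Y^{1/2}LY^{1/2}$, so this means that
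\begin{equation}\label{eq:dense}
\dim L|_{\ker M(Y)}>D\dim\ker M(Y).
\end{equation}

\smallskip\noindent{\em Step 3: a fixed point.}
By Kakutani's theorem, there is a $Y\in\YY$ that maximizes the linear function $\la M(Y),\cdot\,\ra$ over $\YY$. This semidefinite program is strictly feasible. By duality there is a matrix $S\succeq0$ with $M(Y)+S\in L$ and $SY=0$. Since $\ker M(Y)$ lies in the range of $Y$, it lies in $\ker S$. Thus $\ker M(Y)=\ker(M(Y)+S)$ is a face of $L$, and (\ref{eq:dense}) contradicts the hypothesis of Theorem~\ref{thm:rank}.
\qed\end{proof}

\subsection{A random matrix estimate}\label{sec:wishart}

A matrix Chernoff bound would give the next lemma with extra logarithmic factors. We avoid them by the moment method. The counting step is the one by which Klazar \cite{Kla} and Marcus and Tardos \cite{MT} bound the number of pattern avoiding permutations.

\begin{lemma}\label{lem:wishart}
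For every integer $q\ge1$ there is a constant $c_q$ such that the following holds for all sufficiently large $\lambda$, all $r\le\lambda^q$ and all $j\ge c_q\lambda$. Let $B(e)=\sum_\alpha e_\alpha B_\alpha$, where the real $r\times r$ matrices $B_\alpha$ satisfy $\|B(e)\|_F\le|e|$ and $\sum_\alpha B_\alpha B_\alpha^T\preceq\lambda I$. Let $\Gamma$ be an $r\times j$ matrix of independent standard complex Gaussians. Then, with probability at least $1-\exp(-\log^2\lambda)$,
$$\Big|\,\tfrac1j\|B(e)\Gamma\|_F^2-\|B(e)\|_F^2\,\Big|\le\tfrac1{10}|e|^2\qquad\text{for all }e.$$
\end{lemma}

\begin{proof}
View $B$ as a map into $\oC^r\otimes\oC^r$, the row index being the first factor. The matrix $\Pi=BB^*$ satisfies $0\preceq\Pi\preceq I$, and its partial trace over the second factor is $\tr_2\Pi=\sum_\alpha B_\alpha B_\alpha^T\preceq\lambda I$. Put $W=\overline\Gamma\Gamma^T-jI$ and $X=B^*(I\otimes W)B$. We must show that $\|X\|\le j/10$.

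Let $p$ be a power of two with $2\log^2\lambda\le p\le4\log^2\lambda$. Wick's formula gives
$$\oE\tr X^p=\sum_\sigma j^{\cyc(\sigma)}v(\sigma),\qquad
v(\sigma)=\sum_{a,h\in[r]^p}\ \prod_{i=1}^p\Pi\big[(a_i,h_i),(a_{i+1},h_{\sigma(i)+1})\big].$$
Here $\sigma$ runs over the permutations of $[p]$ without fixed points, $\cyc(\sigma)\le p/2$ is the number of cycles, and indices are taken modulo $p$.

\smallskip\noindent{\em Step 1. Let $[p]$ be partitioned into $b$ intervals, and let $\tau:[p]\to\oR$ be strictly increasing on each of them. If $\tau(\sigma(i))=\tau(i)$ for $t$ values of $i$, then}
\begin{equation}\label{eq:network}
|v(\sigma)|\le(r\lambda)^b\,\lambda^{p-\cyc(\sigma)-t/2}.
\end{equation}
Fix $a_i$ for the first element $i$ of each interval; there are $r^b$ choices. Order the $p$ factors by $\tau$, breaking ties arbitrarily. Each remaining index $a_{i+1}$ joins factor $i$ to a later factor. The index $h_{\sigma(i)+1}$ joins factor $i$ to factor $\sigma(i)+1$. Call it {\em forward} if the latter factor comes strictly later, and {\em backward} otherwise. Regard each factor as a matrix, with rows indexed by the indices shared with earlier factors and columns by those shared with later ones. The sum is then a product of these matrices, each tensored with an identity, so it is bounded by the product of their norms.

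A factor with no backward index is a submatrix of $\Pi$ and has norm at most $1$. With one backward index the squared norm is at most $\|\tr_2\Pi^2\|\le\lambda$. With two, the norm is at most $\lambda$. Indeed, the formula $\Pi[(a,h),(a',h')]=\sum_\alpha B_\alpha[a,h]B_\alpha[a',h']$ writes the factor as a product of two matrices of norm at most $\sqrt\lambda$. A factor whose two $h$-indices are the same is a submatrix of $\tr_2\Pi$. Altogether, each backward index costs at most $\lambda$.

The index $h_{\sigma(i)+1}$ is forward if $\tau(\sigma(i))\ge\tau(i)$ and $\sigma(i)$ is not last in its interval. A cycle of $\sigma$ with $t'$ equalities has at least $1+t'/2$ elements $i$ with $\tau(\sigma(i))\ge\tau(i)$: either it has a strict ascent, or $\tau$ is constant on it and $t'\ge2$. So at least $\cyc(\sigma)+t/2-b$ indices are forward, which proves (\ref{eq:network}).

\smallskip
Put $u=16(3q+4)$ and $m=12u^2+1$. Call an ordered pair $(I,I')$ of intervals {\em occupied} if $\sigma(I)\cap I'\ne\emptyset$.

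\smallskip\noindent{\em Step 2. If some partition into $b$ intervals has more than $mb$ occupied pairs, then $|v(\sigma)|\le\lambda^{p-\cyc(\sigma)-b}$.}

There are $6u^2b$ arcs $(i,\sigma(i))$ that join distinct intervals, no two joining the same unordered pair. They form paths and cycles, so we may keep $2u^2b$ of them with no endpoint in common. Refine the partition into at most $3b$ intervals, each containing at most $2u^2$ endpoints. In each interval, divide the endpoints into at most $2u$ consecutive groups of size at most $u$, numbered $1,2,\dots$ from the left. Give the intervals independent uniform offsets in $[4u]$. The {\em time} of an endpoint is the number of its group plus the offset of its interval.

The two ends of a given arc have equal times with probability at least $1/(8u)$. Fewer than $2u$ other arcs share a group with it, and each of them has its other end in a third interval. Given the two offsets, each of these arcs has equal times with probability at most $1/(4u)$. So, with probability at least $1/(16u)$, the given arc has equal times and none of these others has. For some choice of offsets at least $ub/8$ arcs have this property. The times of their endpoints are strictly increasing in each interval, so they extend to a function $\tau$ as in Step~1 with $t/2\ge(3q+4)b$. As $(r\lambda)^{3b}\le\lambda^{(3q+3)b}$, the claim follows from (\ref{eq:network}).

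\smallskip\noindent{\em Step 3: counting.}
For $b=1,2,4,\dots,p$, let $n_b$ be the number of occupied pairs in the partition into $b$ equal intervals. Let $b_0$ be the largest $b$ with $n_b>mb$, or $0$ if there is none. Then $b_0<p$, $n_b\le mb$ for $b>b_0$, and $n_b\le n_{2b_0}\le2mb_0$ for $b\le b_0$. The occupied pairs at level $b$ leave at most $16^{n_b}$ possibilities for those at level $2b$, and level $p$ determines $\sigma$. Hence at most $16^{mp}p^{8mb_0}$ permutations have a given value of $b_0$. Use Step~2 if $b_0\ge1$, and Step~1 with a single interval if $b_0=0$. Since $j^{\cyc(\sigma)}\lambda^{p-\cyc(\sigma)}\le(j\lambda)^{p/2}$, we get for large $\lambda$
$$\oE\tr X^p\le(j\lambda)^{p/2}16^{mp}\Big(r\lambda+\sum_{b_0\ge1}(p^{8m}/\lambda)^{b_0}\Big)\le2r\lambda\,(j\lambda)^{p/2}16^{mp}.$$
With $c_q=(30\cdot16^m)^2$, Markov's inequality bounds the probability of $\|X\|>j/10$ by $2r\lambda\,3^{-p}\le\exp(-\log^2\lambda)$.
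\qed\end{proof}

We apply the lemma with $\lambda=60\kappa$. Its failure probability, which we denote by $\delta$, is then smaller than any fixed power of $1/r$.

\subsection{Solving a good system}\label{sec:couple}

In this subsection $A$ is a good system, and $E\subseteq\oR^N$ is a subspace on which $\|A(e)\|_F^2\ge|e|^2/2$. We regard $\oC^{r\times j}$ as a real Euclidean space and put $\Phi(P)=(\la A_\alpha,PP^*\ra)_\alpha\in\oR^N$, so that $|\Phi(P)|\le\|P\|_F^2$. Let $\Gamma$ be as in Lemma~\ref{lem:wishart}.

Sums of a few dependent Gaussian vectors are known to be very flexible, see e.g.\ \cite{Song}. We need a quadratic instance of this phenomenon.

\begin{lemma}\label{lem:couple} {\bf (Cancelling the fluctuations)}
There are jointly distributed matrices $P_1,P_2,P_3$, each with the law of $\Gamma/\sqrt j$, such that
$\Delta=\sum_{i=1}^3\big(\Phi(P_i)-(\tr A_\alpha)_\alpha\big)$ satisfies $\oE|\Delta|=O(r^{-7})$.
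\end{lemma}

\begin{proof}
We run through the schedule backwards. For $t\in[T-n-1,T-n]$, let $\Sigma(t)$ move linearly from $\Sigma_{n+1}$ to $\Sigma_n$, and put $F=F_n$ and $J=J(\Sigma(t),F)$. For $i=1,2,3$ we will construct a standard Brownian motion $\widehat W_i=(W_i,W_i^0)$ in $\oC^{r\times j}\oplus\oR^N$ and set
$$dP_i=(4j)^{-1/2}F^{1/2}\,dW_i.$$
The initial values $P_i(0)$ are independent copies of $\Sigma_T^{1/2}\Gamma/\sqrt j$. However the three motions are coupled, $P_i(t)$ has the law of $\Sigma(t)^{1/2}\Gamma/\sqrt j$.

Define linear maps into $\oR^N$ by
$$V_iQ=\big(\re\la F^{1/2}A_\alpha P_i,Q\ra\big)_\alpha,\qquad \widehat V_i(Q,y)=J^{-1/2}(V_iQ+\sqrt\eta\,y),$$
and put $H_i=\widehat V_i\widehat V_i^T$. We have $e^TV_iV_i^Te=\|F^{1/2}A(e)P_i\|_F^2$. By (\ref{eq:B}), (\ref{eq:load}) and Lemma~\ref{lem:wishart}, at each fixed time $\|H_i-I\|\le1/10$ with probability at least $1-\delta$.

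Choose a smooth function $\varphi$ of $(H_1,H_2,H_3)$ that equals $0$ when all $\|H_i-I\|\le1/10$ and equals $\pi/2$ when some $\|H_i-I\|\ge1/5$. Take independent standard Brownian motions $\xi_{12},\xi_{13},\xi_{23}$ in $\oR^N$ and $W_i',W_i''$ in $\oC^{r\times j}\oplus\oR^N$, and put $\xi_{li}=-\xi_{il}$. Writing $\{i,l,m\}=\{1,2,3\}$, define
\begin{align*}
d\xi_i&=\Big(\frac{H_i+H_l-H_m}2\Big)^{1/2}d\xi_{il}+\Big(\frac{H_i+H_m-H_l}2\Big)^{1/2}d\xi_{im},\\
d\widehat W_i&=\cos\varphi\,\Big(\widehat V_i^TH_i^{-1}d\xi_i+(I-\widehat V_i^TH_i^{-1}\widehat V_i)\,dW_i'\Big)+\sin\varphi\,dW_i''.
\end{align*}
The square roots and inverses are needed only where $\cos\varphi\ne0$, and they are smooth on a neighborhood of the closure of that set. So we have a stochastic differential equation for $(P_1,P_2,P_3)$ with bounded, locally Lipschitz coefficients, and it has a solution on $[0,T]$. The increment $d\xi_i$ has covariance $H_i\,dt$, and $\widehat V_i^TH_i^{-1}\widehat V_i$ is an orthogonal projection. Hence $d\widehat W_i$ has covariance $I\,dt$, and $\widehat W_i$ is a standard Brownian motion by L\'evy's characterization.

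Let $\Delta(t)=\sum_i\big(\Phi(P_i(t))-(\la A_\alpha,\Sigma(t)\ra)_\alpha\big)$. It\^o's formula gives
$$d\Delta=j^{-1/2}\sum_iV_i\,dW_i.$$
When $\varphi=0$ we have $\sum_i\widehat V_i\,d\widehat W_i=\sum_id\xi_i=0$, that is, $\sum_iV_i\,dW_i=-\sqrt\eta\sum_idW_i^0$. At such times the total quadratic variation of $\Delta$ grows at rate at most $9\eta N$. At all times the rate is at most $3N\sum_i\|P_i\|_F^2$, and $\oE\|P_i\|_F^4\le2r^2$. By the Cauchy--Schwarz inequality,
$$\oE|\Delta(T)-\Delta(0)|^2=O\big(TN(\eta+r\sqrt\delta)\big)=O(r^{-15}).$$
Finally $\oE|\Delta(0)|\le6r\zeta$, because the system is good. Take $P_i=P_i(T)$.
\qed\end{proof}

To remove the remaining error we need a lower bound on the derivative of $\Phi$.

\begin{lemma}\label{lem:jac}
Let $P=\Gamma/\sqrt j$. With probability at least $1-\delta$, we have $\|A(e)P\|_F^2\ge|e|^2/(5r)$ for all $e\in E$.
\end{lemma}

\begin{proof}
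Put $\bar\Sigma_n=(\Sigma_n+\Sigma_{n+1})/2$, $\bar J_n=J(\bar\Sigma_n,F_n)$ and
$$C(e)=\sum_\alpha e_\alpha C_\alpha=\tfrac12\sum_{n<T}F_nA(e)\bar\Sigma_n.$$
Telescoping the differences $\Sigma_nA(e)\Sigma_n-\Sigma_{n+1}A(e)\Sigma_{n+1}$ gives
\begin{equation}\label{eq:tele}
C(e)+C(e)^T=A(e)-\Sigma_TA(e)\Sigma_T.
\end{equation}
Taking the inner product with $A(e)$ shows that $\sum_n\bar J_n\preceq(1+T\eta)I\preceq2I$.

For a unit vector $x$, let $Z_n$ be the $N\times r$ matrix with rows $x^TF_nA_\alpha\bar\Sigma_n$. By $\bar\Sigma_n^2\preceq\bar\Sigma_n$ and (\ref{eq:load}), $\|\bar J_n^{-1/2}Z_n\|_F^2\le2\kappa\,x^TF_nx$. As $\sum_nF_n\preceq2I$,
$$\Big\|\sum_nZ_n\Big\|_F^2\le\Big\|\sum_n\bar J_n\Big\|\,\sum_n\|\bar J_n^{-1/2}Z_n\|_F^2\le8\kappa.$$
Thus $\sum_\alpha C_\alpha C_\alpha^T\preceq2\kappa I$.

Now apply Lemma~\ref{lem:balance} to the restriction of $A$ to $E$, with $\Sigma=I$ and $\lambda=60\kappa$. We get $F\preceq I$ whose matrices $J$ and $R$ satisfy $R=60\kappa(I-F)$. For a unit vector $e\in E$, (\ref{eq:tele}) gives
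$$\tfrac34\|A(e)\|_F^2\le2\la C(e),A(e)\ra\le2\|F^{-1/2}C(e)\|_F\,(e^TJe)^{1/2}.$$
As $\|A(e)\|_F^2\ge1/2$, this implies $\|A(e)\|_F^2/e^TJe\le15\|F^{-1/2}C(e)\|_F^2$. Summing over an orthonormal basis of $E$ consisting of eigenvectors of $J$, we find
$$60\kappa\,(\tr F^{-1}-r)=\tr(RF^{-1})\le30\kappa\tr F^{-1}.$$
So $F\succeq I/(2r)$ and $J\succeq I/(4r)$. By (\ref{eq:B}) and Lemma~\ref{lem:wishart}, with probability at least $1-\delta$ all $e\in E$ satisfy
$\|A(e)P\|_F^2\ge\|F^{1/2}A(e)P\|_F^2\ge\frac9{10}e^TJe-\eta|e|^2\ge|e|^2/(5r)$.
\qed\end{proof}

\begin{proposition}\label{prop:solve}
There is a matrix $X\in\SSS^r_+$ of rank at most $6j$ and trace $O(r)$ such that $\la A(e),X-I\ra=0$ for all $e\in E$.
\end{proposition}

\begin{proof}
By Markov's inequality, some outcome of Lemma~\ref{lem:couple} has $|\Delta|\le r^{-3}$ and $\sum_i\|P_i\|_F^2\le30r$, with $P_1$ satisfying the conclusion of Lemma~\ref{lem:jac}. Let $\pi_E$ be the orthogonal projection onto $E$. Then
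$$\pi_E\Phi(P_1+Q)=\pi_E\Phi(P_1)+\Phi'Q+\pi_E\Phi(Q),$$
where the linear map $\Phi'$ has adjoint $e\mapsto2A(e)P_1$. So $\Phi'$ has a right inverse $\Phi^+$ on $E$ of norm at most $2\sqrt r$. The map $Q\mapsto-\Phi^+\pi_E(\Delta+\Phi(Q))$ sends the ball $\|Q\|_F\le r^{-2}$ into itself. By Brouwer's theorem it has a fixed point $Q$. The matrix
$X=\frac13\re\big((P_1+Q)(P_1+Q)^*+P_2P_2^*+P_3P_3^*\big)$
is as required.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:rank}]
Let $a\in\KK(L)$ have a positive definite preimage, and let $\epsilon>0$. Take $Y$ from Proposition~\ref{prop:select}. Let $E$ be spanned by the eigenvectors of $\Theta$ with eigenvalue at least $\epsilon$. Then $\|A^Y(e)\|_F^2\ge|e|^2/2$ on $E$. Take $X$ from Proposition~\ref{prop:solve} and put $X_\epsilon=Y^{1/2}XY^{1/2}$. For a unit eigenvector $e$ of $\Theta$, the number
$$\la\Lambda(e),X_\epsilon-Y\ra=\la Y^{1/2}\Lambda(e)Y^{1/2},X-I\ra$$
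is zero if $e\in E$, and is $O(r\sqrt\epsilon)$ otherwise. Hence $\pi_L(X_\epsilon)\to a$ as $\epsilon\to0$. The points $a$ considered are dense in $\KK(L)$, and the image of the psd matrices of rank at most $6j$ is closed. So $\gd(L)\le6j$.
\qed\end{proof}

\section{Decomposing the graphs in $\BB_k$}\label{sec:dec}

This section is devoted to Theorem~\ref{thm:dec}. Let $G=(V,E)\in\BB_k$. A set $Z\subseteq V$ is {\em $\ell$-connected} if any two subsets of $Z$ of the same size $i\le\ell$ are joined by $i$ disjoint paths of $G$. For every $\ell$, every graph has a tree-decomposition in which adjacent bags share fewer than $\ell$ nodes and all bags are $\ell$-connected. (These are the $\ell$-lean decompositions of \cite{BD,CDHH}; see \cite[Theorem 8]{W}.) So we fix a $12k$-connected set $Z$, and it suffices to show that $|Z|=O(k^{23})$. Geelen and Joeris \cite{GJ} describe the minors forced by very large $\ell$-connected sets. We ask for less structure, but we need a polynomial bound.

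A {\em region} is a connected set of nodes containing at least $12k$ nodes of $Z$. Any two disjoint regions are joined by $12k$ disjoint paths. Let $\RR$ be a family of pairwise disjoint and nonadjacent regions. Most of the work goes into showing that $|\RR|=O(k^8)$, and for this we may assume that $|\RR|\ge2k$.

\subsection{Useful lemmas}

Let $X\subseteq V$. Two regions disjoint from $X$ are {\em $X$-linked} if they lie in the same component of $G-X-Y$ for every set $Y$ of at most $2k$ nodes that is disjoint from both. Put $Q=(2k+1)(2k^2+2)$. We write $N(A)$ for the set of nodes outside $A$ that have a neighbor in $A$.

\begin{lemma}\label{lem:linked}
If $|X|\le k^2$, then among any $Q$ members of $\RR$ disjoint from $X$, two are $X$-linked.
\end{lemma}

\begin{proof}
Suppose not, and let $H=G-X$. We maintain a collection of disjoint {\em parts}, starting with the single part $V(H)$. If a part $A$ contains two of the given regions, choose a set $Y$ of at most $2k$ nodes and a partition $V(H)\setminus Y=V_1\cup V_2$, with no edge between $V_1$ and $V_2$ and with one of the two regions on each side. Replace $A$ by $A\cap V_1$ and $A\cap V_2$. Since $N_H(A\cap V_i)\subseteq Y\cup(N_H(A)\cap V_i)$, the sum of $|N_H(A)|$ over all parts grows by at most $4k$. At most $2k$ regions cease to be contained in a part.

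At the end each part contains exactly one of the regions, so there are at least $Q/(2k+1)=2k^2+2$ parts. At least $k^2$ of them satisfy $|N_H(A)|\le8k$. In each of these, take the component that contains the region. It has at least $12k$ neighbors in $G$, hence at least $4k$ in $X$. Contracting $k^2$ such components gives a minor with at most $2k^2$ nodes and at least $4k^3$ edges, contrary to (\ref{eq:sparse}).
\qed\end{proof}

For a set $C$ of at most $k$ nodes, all members of $\RR$ disjoint from $C$ lie in one component $\beta(C)$ of $G-C$, and every member of $\RR$ meets $\beta(C)$. For $R\in\RR$, choose a minimal connected set $z(R)\subseteq R$ that meets $\beta(C)$ whenever $|C|<k$. We call it the {\em core} of $R$. There is a set $S(R)$ with
\begin{equation}\label{eq:core}
|S(R)|\le k,\qquad z(R)\cap\beta(S(R))=\emptyset.
\end{equation}
Indeed, the core has at least $k\ge2$ nodes, so it has a node $x$ whose removal leaves it connected. By minimality, $z(R)\setminus\{x\}$ misses some $\beta(C)$ with $|C|<k$, and we take $S(R)=C\cup\{x\}$.

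\begin{lemma}\label{lem:bad} {\bf (Most cores can be contracted)}
Let $\II\subseteq\RR$ with $|\II|\le k$, and let $G'$ arise from $G$ by contracting the core of each member of $\II$ to a node. Let $u,v$ be two of these nodes, and suppose that they cannot be separated in $G'$ by fewer than $k$ other nodes. Then the same holds in $G'/z(R)$ for all but $O(k^5)$ regions $R\in\RR\setminus\II$.
\end{lemma}

\begin{proof}
Let $X$ be the union of the sets $S(R)$ with $R\in\II$. At most $k^2$ regions meet $X$. Call the other exceptional regions {\em bad}, and suppose that their number $n$ is at least $Q\,(2k(4k+1)+2k+1)$.

For each bad $R$ there is a set $C_R$ of at most $k-2$ nodes of $G'$ such that $C_R\cup z(R)$ separates $u$ from $v$ and contains neither. Let $Y_R$ consist of $S(R)$ and the uncontracted nodes of $C_R$. Say that $R$ {\em hits} another region if $Y_R$ meets it. Each $R$ hits at most $2k$ regions. We will use the following fact.
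\begin{itemize}
\item[$(*)$] Two $X$-linked bad regions that differ from $R$ and are not hit by $R$ lie in the same component of $G'-C_R-z(R)$.
\end{itemize}
Indeed, they are joined by a path in $G-X-Y_R$. For each $R'\in\II\cup\{R\}$ this path lies in $\beta(S(R'))$, so it avoids $z(R')$ by (\ref{eq:core}).

By Lemma~\ref{lem:linked} and Tur\'an's theorem, a bad region is on average $X$-linked to at least $n/Q-1$ others. So there is a bad region $R_0$ that is $X$-linked to at least $2k(4k+1)$ bad regions $R$ that do not hit it. After exchanging $u$ and $v$ if necessary, for at least half of these $R$ the component of $G'-C_R-z(R)$ containing $R_0$ does not contain $u$. By Tur\'an's theorem again, among these we find $R_1,\dots,R_k$ none of which hits another.

Write $z_i=z(R_i)$, and let $A_i$ be the component of $G'-C_{R_i}-z_i$ containing $u$. For $l\ne i$, $(*)$ shows that $R_l$ lies in the component containing $R_0$. Hence $z_l$ is disjoint from $A_i$ and not adjacent to it. Let $f(A)=|N(A)|$, computed in $G'-(z_1\cup\dots\cup z_k)$. This function is submodular, and $f(A_i)\le k-2$. Put $U_i=A_1\cup\dots\cup A_i$. The set $U_i\cap A_{i+1}$ is adjacent to none of $z_1,\dots,z_k$, and its neighborhood separates $u$ from $v$ in $G'$. So $f(U_i\cap A_{i+1})\ge k$, and submodularity gives $f(U_{i+1})\le f(U_i)-2$. It follows that $f(U_k)<0$, which is absurd.
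\qed\end{proof}

\subsection{Proof of Theorem~\ref{thm:dec}}

If only two cores are contracted, the two new nodes cannot be separated by a set $C$ of fewer than $k$ other nodes, since both cores lie in $\beta(C)$. Choose $k$ distinct members of $\RR$ at random. For a given pair of them, contract their two cores first, and then the other $k-2$ one at a time. By Lemma~\ref{lem:bad}, the pair becomes separable by fewer than $k$ nodes with probability $O(k^6/|\RR|)$. Some pair always does, since $G\in\BB_k$. Hence $|\RR|=O(k^8)$.

If we contract the members of any family of disjoint regions, they induce a graph of average degree less than $4k$, by (\ref{eq:sparse}). So at least a fraction $1/(4k+1)$ of them are pairwise nonadjacent, and the family has $O(k^9)$ members. In a graph of tree-width less than $w$, a family of connected sets without $t+1$ disjoint members can be met by $tw$ nodes \cite{RS}. By (\ref{eq:sparse}), some set $Y$ of $O(k^{11})$ nodes therefore meets every region. Each component of $G-Y$ then contains fewer than $12k$ nodes of $Z$.

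Start with $H=G[Y]$. While some unused component of $G-Y$ has two neighbors that are nonadjacent in $H$, use this component to join them in $H$. At most $|Y|^2$ components are used, and the neighborhood of every other component is a clique of $H$. As $H$ is a minor of $G$, (\ref{eq:sparse}) allows us to order $Y$ so that each node has fewer than $4k$ later neighbors in $H$. Classify the unused components by their first neighbor, with one extra class for those that have none. The union of a class has at most $4k$ neighbors. It contains fewer than $36k$ nodes of $Z$. Otherwise we could divide its components into two groups, each with at least $12k$ nodes of $Z$, and these would be separated by at most $4k$ nodes. Thus
$$|Z|\le|Y|+12k|Y|^2+36k(|Y|+1)=O(k^{23}),$$
which completes the proof. \qed

\section{Concluding remarks}\label{sec:concl}

The upper bounds of \cite{LV1} start from a realization that carries a psd stress and fold it into a small space. The proof above also produces a psd stress, in Step~3 of Proposition~\ref{prop:select}, but only as the obstruction to a good schedule. When there is no such obstruction, the low rank solution is built from Gaussian matrices. Because of the fixed point argument, the proof gives no efficient algorithm. It would be interesting to find approximate completions of rank $O(\nu^=(G))$ in polynomial time.

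The hypothesis $r\le D^q$ of Theorem~\ref{thm:rank} enters through Lemma~\ref{lem:wishart}, and for graphs it is removed by Theorem~\ref{thm:dec}. We do not know whether it can be dropped for general spaces $L$.

Finally, the exact question of \cite{LV2} remains open: can one take $C=1$ in the Main Theorem? A positive answer would also give $\ed(\nabla G)=\ed(G)+1$.

\end{document}
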